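\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hK}{\widehat{\mathcal{K}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hS}{\widehat S}
\newcommand{\hA}{\widehat A}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\risk}{\operatorname{risk}}

\begin{document}

\title{Estimating eddy diffusivities of periodic flows\\ from many short Lagrangian trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
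We ask how many floats are needed to estimate an eddy diffusivity when each is followed for a time $\delta$ far shorter than the diffusive time. The flow is unknown, smooth, steady, incompressible and mean zero, with known period $1$, in dimension $d=2$ or $3$. The floats are released independently and uniformly. Let $\kappa$ be the small-scale diffusivity and $\ell=\sqrt{\kappa\delta}$. If the observation error is small compared with $\ell$, then $\ell^{-d}$ floats reporting two positions each suffice for every such flow, up to logarithms of $\ell$ and, for $d=3$, of the P\'eclet number. If speeds up to $\kappa/\ell$ are admitted, this number is optimal up to logarithms, even for complete, exact trajectories. In the plane, with sufficiently small observation error, the minimax relative error from $M$ floats has exact order $(M\kappa\delta)^{-1/2}$ once $M\kappa\delta\ge C\log^2(1/\ell)$. Over the same class, estimators that use only displacements need $\exp(c/\ell^2)$ floats, and observation errors much larger than $\ell\log(1/\ell)$ rule out any polynomial number of two-position records.
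\end{abstract}

\section{Introduction}
\label{sec:intro}

A transport coefficient describes the behaviour of a system over long times, but the available measurements are often short and numerous. Ocean floats are an example. There are thousands of them, yet a float can leave the region of interest before its motion has become diffusive \cite{YMV19}. This paper determines how far the number of floats can compensate for the length of the records.

We use the model of Cotter and Pavliotis \cite{CP09}. A float follows
\begin{equation}\label{e:sde}
\dot x=v(x)+\sqrt{2\kappa}\,\dot W,
\end{equation}
where $v$ is smooth, $1$-periodic, divergence-free and mean zero, and $W$ is a standard Brownian motion in $\R^d$. At large scales $x(t)$ behaves like $\sqrt{2\cK}\,W(t)$, where $\cK$ is the {\bf eddy diffusivity tensor} \cite{MK99,PS08}. For a given bound on the speed, $\cK$ can be of order $\kappa$ or of order $1/\kappa$, so errors should be measured in relative terms. The time needed to reach the Brownian regime, the diffusive time, depends on the flow \cite{Fan02}.

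It was shown in \cite{CP09} that the quadratic variation of a noisy trajectory recovers $\cK$ only after subsampling. For a shear flow, its relative bias is small only if the sampling interval is much longer than $1/\kappa$. That paper asked how much information the discarded small-scale data contain, and called for estimators that handle the multiscale error more efficiently. Besides subsampling \cite{PS07}, the methods now available include filtering \cite{GZ21}, local extrema \cite{MP18}, ensemble averages \cite{KPK13}, data-driven sampling rates \cite{LSTW26} and Bayesian inference \cite{YMV19}. They are designed for records that are long compared with the fast time scale.

A different approach is to fit a Markov model to short transitions and compute long-time quantities from the model. The reconstruction of generators \cite{CVE06}, suggested in \cite{CP09} as a possible route, is of this type. So are the transition matrices of oceanography (Ulam's method), whose binning errors were examined numerically in \cite{MvS18}. The approximation error of such models was studied in \cite{SNS10}. Cheng and Weare \cite{CW24} proved that short trajectories can be exponentially more efficient than direct simulation for rare event statistics of a finite Markov chain; their bounds concern the asymptotic variance on a given state space. To the best of our knowledge, no finite-sample guarantee for the eddy diffusivity of an unknown flow has been obtained in this way.

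We consider $M$ independent floats, released uniformly. Each reports its position at times $0$ and $\delta$, with Gaussian errors of size $\theta$. The relevant length is
\[
\ell=\sqrt{\kappa\delta}\ll1 .
\]
The distance that a float travels may be much larger than $\ell$. Our results, for $d=2,3$, are as follows. The lower bounds refer to the worst flow of speed at most $U$, where $U\ge\kappa/\ell$.
\begin{enumerate}
\item If $\theta\ll\ell$, an explicit estimator attains any fixed relative accuracy with $O(\ell^{-2}\log^2(1/\ell))$ floats in two dimensions, and with $O(\ell^{-3}\log(1/\ell)+\ell^{-2}\log(2+U/\kappa))$ floats in three. The constants do not depend on the flow.
\item No estimator succeeds with fewer than $c\,\ell^{-2}$ floats in two dimensions, or $c\,\ell^{-3}/\log^2(1/\ell)$ in three. This remains true if whole trajectories are observed exactly and $\cK$ is only required within a fixed factor.
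\item In the plane, the minimax relative error has exact order $(M\kappa\delta)^{-1/2}$ when $M\kappa\delta\ge C\log^2(1/\ell)$ and $\theta\le\ell(M\kappa\delta)^{-1/4}$.
\item Every estimator needs at least $c\exp(c\min\{\theta/\ell,\ell^{-2}\})$ floats. An estimator based on displacements alone, such as the quadratic variation or its averaged versions, needs $c\exp(c/\ell^{2})$, even without noise.
\end{enumerate}
Thus no float has to be followed for a diffusive time. Up to logarithms, the requirement in the plane is on the total float time $M\delta$, whereas in three dimensions it is on $M\delta^{3/2}$. With $\delta$ and $U$ fixed and $\kappa\to0$, knowing where the displacements occurred reduces the number of floats from exponential in $1/\kappa$ to about $\kappa^{-d/2}$.

The estimator does not reconstruct $v$. It solves a cell problem on the graph of observed transitions, after making the observed current exactly divergence-free. Here we borrow two ideas from spectral graph theory. Sampling errors are controlled by effective resistances, as in Spielman and Srivastava \cite{SS11}. The current is balanced by an electrical flow, as in Jambulapati et al.\ \cite{JSSTZ24}, who observed that this projection does not increase the variance. Those works sparsify a known graph. Our graph is unknown and depends on the flow, so its resistances and its bias have to be bounded uniformly in $v$.

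Section~\ref{sec:est} defines the estimator. Section~\ref{sec:conv} contains the error bound and an extension to time-periodic flows. The lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl} concludes. Two analytic estimates are proved in the appendices.

\section{The Estimator}
\label{sec:est}

Let $d\in\{2,3\}$ and $\ell\le1/2$. Let $\cV_U$ be the set of smooth, divergence-free, mean zero fields on $\T^d=\R^d/\Z^d$ with $|v|\le U$. The constants $c,C$ are absolute unless stated otherwise, and $\|\cdot\|$ is the $L^2$ norm.

Put $\cL=v\cdot\nabla+\kappa\Delta$. For a unit vector $\xi$, let $\chi$ be the periodic, mean zero solution of $-\cL\chi=v\cdot\xi$, and let $u(x)=\xi\cdot x+\chi(x)$. Then $\cL u=0$ and \cite{PS08}
\begin{equation}\label{e:K}
\cK^\xi:=\xi\cdot\cK\xi=\kappa\|\nabla u\|^2=\kappa\big(1+\|\nabla\chi\|^2\big).
\end{equation}

There are $M=2n$ independent floats. Each solves \eqref{e:sde} with $x(0)$ uniform in the unit cell. We write $x_0=x(0)$, $x_1=x(\delta)$ and
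\[
y_i=x_i+\theta\eps_i,\qquad i=0,1,
\]
where $\eps_0,\eps_1$ are standard Gaussian vectors, independent of each other and of the path. The record of a float consists of $y_0\bmod\Z^d$ and $y_1-y_0\in\R^d$.

Choose a bin size $h$ with $1/h$ an integer, and let $N=h^{-d}$. Each float defines an edge $(z_0,z_1)$ of the lattice $h\Z^d$, up to integer translations, where $z_i=h\lfloor y_i/h\rfloor$. Let $H$ be the space of $1$-periodic, mean zero functions on $h\Z^d$. For $f$ linear plus periodic, and $w$ periodic, set
\[
Df=f(z_1)-f(z_0),\qquad w^\circ=\tfrac12\big(w(z_0)+w(z_1)\big).
\]
Let $E_1$ and $E_2$ denote the averages over the first $n$ and the last $n$ floats.

\medskip\noindent{\bf Step 1: the network.} Define $\hS(f,g)=\frac12E_1[Df\,Dg]$. If $\hS$ is not positive definite on $H$, set $\hK=0$ and stop.

\medskip\noindent{\bf Step 2: the balanced current.} Find $\phi\in H$ such that
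\begin{equation}\label{e:phi}
E_1[D\phi\,Dw]=E_2[Dw]\qquad\text{for all }w\in H,
\end{equation}
and define
\[
\hA(w,f)=E_2[w^\circ Df]-E_1[D\phi\;w^\circ Df].
\]
Since $D$ annihilates constants, \eqref{e:phi} holds for all periodic $w$. The identity $2w^\circ Dw=D(w^2)$ then gives $\hA(w,w)=0$. Hence $\hA$ is antisymmetric on $H$.

\medskip\noindent{\bf Step 3: the cell problem.} Find $\hat u\in\xi\cdot z+H$ such that
\begin{equation}\label{e:cellhat}
\hS(w,\hat u)=\hA(w,\hat u)\qquad\text{for all }w\in H.
\end{equation}
There is a unique solution, because $\hS-\hA$ is coercive on $H$. Set
\begin{equation}\label{e:Khat}
\hK^\xi=\frac1\delta\hS(\hat u,\hat u)=\frac1{2\delta}E_1\big[(D\hat u)^2\big].
\end{equation}

Thus $\hK^\xi$ is a quadratic variation in a coordinate $\hat u$ learnt from the data. As $\hat u$ is linear in $\xi$, formula \eqref{e:Khat} defines a symmetric, nonnegative matrix $\hK$. Its computation takes $d+1$ sparse linear solves. We measure the error of any estimator by
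\[
\risk(\hK,v)=\E\min\Big\{1,\ \sup_{|\xi|=1}\big|\hK^\xi/\cK^\xi-1\big|\Big\}.
\]

\section{Convergence Results}
\label{sec:conv}

\subsection{Steady flows}

Define
\begin{equation}\label{e:RL}
\begin{aligned}
R&=N+\ell^{-2}\log N,&\qquad\Lambda&=1&\qquad&(d=2),\\
R&=N,&\Lambda&=\log(2+U/\kappa)&&(d=3).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:upper}
Let $h\le\ell\le1/2$ and $\theta\ge0$. For every $v\in\cV_U$, the estimator \eqref{e:Khat} satisfies
\begin{equation}\label{e:main}
\risk(\hK,v)\le C\left(\frac{h^2+\theta^2}{\ell^2}+\frac RM+\sqrt{\frac{\Lambda}{M\ell^2}}+Ne^{-cM/R}\right).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:upper}
Let $v\in\cV_U$, $\ell\le1/2$ and $Q=M\ell^d$.
\begin{enumerate}
\item[(a)] Let $d=2$, $Q\ge C\log^2(1/\ell)$ and $1/h=\lceil Q^{1/4}/\ell\rceil$. Then, whatever the value of $U$,
\[
\risk(\hK,v)\le C\Big(\frac1{\sqrt{M\kappa\delta}}+\frac{\theta^2}{\kappa\delta}\Big).
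\]
\item[(b)] Let $d=3$, $0<\eta<1$, $\theta\le\sqrt\eta\,\ell$ and $1/h=\lceil1/(\sqrt\eta\,\ell)\rceil$. Then $\risk(\hK,v)\le C\eta$ provided that $M\ge C_\eta(\ell^{-3}\log(1/\ell)+\ell^{-2}\Lambda)$.
\item[(c)] Let $1/h=\lceil(M/\log^2M)^{1/d}\rceil$, a choice that requires no knowledge of $v$, $\kappa$ or $\theta$. Then the risk tends to zero whenever $Q/\log^2(1/\ell)\to\infty$, $M\ell^2/\Lambda\to\infty$ and $\theta/\ell\to0$.
\end{enumerate}
\end{corollary}

\begin{remark}
No derivative of $v$ enters \eqref{e:main}, and no scaling law for $\chi$ is assumed. The cell may contain any number of eddies, including eddies much smaller than the bins.
\end{remark}

The proof uses four lemmas. Fix $\xi$ and write
\[
\sigma^2=\delta\cK^\xi,\qquad\beta=(h+\theta)/\ell .
\]
Note that $\|\nabla u\|=\sigma/\ell\ge1$. The population versions of $\hS$ and $\hA$ are
\[
S(f,g)=\tfrac12\E[Df\,Dg],\qquad A(w,f)=\E[w^\circ Df],
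\]
and we abbreviate $S(w)=S(w,w)$. By incompressibility, $x_i$, $y_i$ and $z_i$ are uniform modulo $\Z^d$. In particular $\E[Dw]=0$ for periodic $w$.

As in the variational theory of \cite{FP94}, we also use the reversed flow. Let $u_*=\xi\cdot x+\chi_*$ correspond to $-v$. Test the equations for $u$ and $u_*$ with $u-u_*$ and add them. The advection terms cancel, so $\|\nabla u_*\|=\|\nabla u\|$, and the two flows have the same $\cK^\xi$.

Write $Du=u(x_1)-u(x_0)$, and similarly $Du_*$. The process $u(x(t))$ is a martingale, and the stationary process reversed in time solves \eqref{e:sde} with drift $-v$. Therefore
\begin{equation}\label{e:mart}
\begin{gathered}
\E[Du\mid x_0\bmod\Z^d,\eps_0]=0,\qquad\E[Du_*\mid x_1\bmod\Z^d,\eps_1]=0,\\
\E(Du)^2=\E(Du_*)^2=2\sigma^2.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:cell}
With $B=C\sqrt\Lambda\,\sigma/\ell$ we have
\begin{equation}\label{e:B}
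\max\{\sigma,\|\chi\|_\infty,\|\chi_*\|_\infty\}\le B,\qquad\E(Du)^4\le B^2\sigma^2.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:res}
If $h\le\ell$, then $\|w\|_\infty^2\le CR\,S(w)$ for all $w\in H$.
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:cell} and~\ref{app:res}. The next one treats the binning and the observation error together.

\begin{lemma}\label{lem:bin}
For $z\in h\Z^d$ let $f(z)=\E\,u(z+h\omega-\theta\eps)$, where $\omega$ is uniform on $[0,1)^d$ and $\eps$ is an independent standard Gaussian vector. Put $\zeta_i=u(x_i)-f(z_i)$. Define $f_*$ and $\zeta^*_i$ from $u_*$ in the same way, and let $g=f_*-f\in H$. Then $\|\zeta_i\|,\|\zeta_i^*\|\le\beta\sigma$. Moreover, for $w\in H$,
\begin{gather}
\max\big\{|(S-A)(w,f)|,\ |(S+A)(w,f_*)|\big\}\le\beta\sigma\sqrt{2S(w)},\label{e:resid}\\
|S(f_*,f)-A(g,f)-\sigma^2|\le2\beta^2\sigma^2.\label{e:second}
\end{gather}
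\end{lemma}

\begin{proof}
The variable $y_i\bmod\Z^d$ is uniform and independent of $\eps_i$. Given the bin $z_i\bmod\Z^d$, the vector $x_i-z_i$ therefore has the law of $h\omega-\theta\eps$, and
\begin{equation}\label{e:orth}
\E[\zeta_i\mid z_i\bmod\Z^d]=0.
\end{equation}
It follows that $\|\zeta_i\|$ can only increase if $f$ is replaced by the bin average $\tilde f$ of $u$. We have $\|u(x_i)-u(y_i)\|\le\theta\|\nabla u\|$. Poincar\'e's inequality on the bins gives $\|u(y_i)-\tilde f(z_i)\|\le h\|\nabla u\|$. Hence $\|\zeta_i\|\le\beta\sigma$. The same argument applies to $\zeta_i^*$.

Put $D\zeta=\zeta_1-\zeta_0$, so that $Df=Du-D\zeta$. By \eqref{e:mart} and \eqref{e:orth},
\begin{equation}\label{e:SA}
(S-A)(w,f)=-\E[w(z_0)Df]=\E[w(z_0)\zeta_1]=-\E[\zeta_1Dw].
\end{equation}
Likewise $(S+A)(w,f_*)=\E[w(z_1)Df_*]=\E[\zeta_0^*Dw]$. The Cauchy--Schwarz inequality gives \eqref{e:resid}.

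Taking $w=g$ in \eqref{e:SA}, we get $S(f_*,f)-A(g,f)=S(f)-\E[\zeta_1Dg]$. Since $Dg=Du_*-Du-D\zeta^*+D\zeta$, equation \eqref{e:mart} yields
\begin{align*}
S(f)&=\sigma^2-\E[\zeta_1Du]+\tfrac12\E(D\zeta)^2,\\
-\E[\zeta_1Dg]&=\E[\zeta_1Du]+\E[\zeta_1D\zeta^*]-\E[\zeta_1D\zeta].
\end{align*}
Now $\E\zeta_0^2=\E\zeta_1^2$, so $\frac12\E(D\zeta)^2=\E[\zeta_1D\zeta]$. The sum of the two lines is $\sigma^2+\E[\zeta_1D\zeta^*]$, which proves \eqref{e:second}.
\end{proof}

The last lemma shows that balancing the current costs only a constant factor in variance.

\begin{lemma}\label{lem:sample}
Let $h\le\ell$, and let $\Omega$ be the event that $\hS\ge S/2$ on $H$. Then $\PP(\Omega^c)\le Ne^{-cn/R}$. For deterministic $w\in H$ and deterministic $F$, linear plus periodic,
\begin{equation}\label{e:varA}
\E\big[1_\Omega\big((\hA-A)(w,F)\big)^2\big]\le\frac6n\,\E(w^\circ DF)^2.
\end{equation}
\end{lemma}

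\begin{proof}
Let $(w_k)$ be an $S$-orthonormal basis of $H$. By Lemma~\ref{lem:res}, $\sum_kw_k(z)^2=\sup\{w(z)^2:S(w)\le1\}\le CR$. Hence, for every edge,
\begin{equation}\label{e:lev}
\sum_k(w_k^\circ)^2+\sum_k(Dw_k)^2\le CR.
\end{equation}
In this basis, $\hS$ is a sum of $n$ independent nonnegative matrices of norm at most $b=CR/n$, and its mean is the identity. For such a sum in dimension at most $N$, the matrix Chernoff inequality \cite{Tro12} states that $\PP(\lambda_{\min}\le1/2)\le Ne^{-1/(8b)}$. This is the first claim.

The term $E_2[w^\circ DF]$ has mean $A(w,F)$ and variance at most $\E(w^\circ DF)^2/n$. To treat the correction, work on $\Omega$ and let $\psi\in H$ minimise $E_1[(w^\circ DF-D\psi)^2]$. Then $E_1[(D\psi)^2]\le E_1[(w^\circ DF)^2]$. The normal equations and \eqref{e:phi} give
\[
E_1[D\phi\;w^\circ DF]=E_1[D\phi\,D\psi]=E_2[D\psi].
\]
Both $\psi$ and $\Omega$ depend only on the first $n$ floats. Given those floats, $E_2[D\psi]$ has mean zero, and on $\Omega$ its variance is
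\[
\frac2nS(\psi)\le\frac4n\hS(\psi,\psi)\le\frac2nE_1[(w^\circ DF)^2].
\]
Take expectations and use $(1+\sqrt2)^2\le6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $\beta\le1$, since the risk is at most one. Apply polarisation in a basis that is orthonormal for $\cK$. It bounds the supremum in the risk by $C$ times a sum over $d(d+1)/2$ deterministic directions. It therefore suffices to treat one $\xi$.

Let $f,f_*,g$ be as in Lemma~\ref{lem:bin}. Then $\E(Df)^2+\E(Df_*)^2\le C\sigma^2$. Define the residuals
\[
\rho(w)=(\hS-\hA)(w,f),\qquad\rho_*(w)=(\hS+\hA)(w,f_*),
\]
and let $|\rho|^2=\sum_k\rho(w_k)^2$ be the squared norm dual to $S$. The population residuals are bounded by \eqref{e:resid}. For the fluctuations, use \eqref{e:varA} and the bound $\operatorname{Var}\hS(w_k,f)\le\E(Dw_k\,Df)^2/(4n)$, and sum over $k$ with \eqref{e:lev}. Doing the same for $f_*$, we obtain
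\begin{equation}\label{e:rho}
\E\big[1_\Omega(|\rho|^2+|\rho_*|^2)\big]\le C(\beta^2+R/n)\,\sigma^2.
\end{equation}

On $\Omega$, let $r\in H$ equal $\hat u-f$ up to a constant. By \eqref{e:cellhat} and antisymmetry, $\hS(r,r)=-\rho(r)$. Hence $S(r)^{1/2}\le2|\rho|$. Next, $\hat u-f_*$ equals $r-g$ up to a constant. Using \eqref{e:cellhat} and antisymmetry again,
\begin{align}
\delta\hK^\xi&=\hS(f_*,f+r)+\hA(r-g,f+r)\nonumber\\
&=\hS(f_*,f)-\hA(g,f)+\rho_*(r).\label{e:identity}
\end{align}
The last term is at most $2|\rho|\,|\rho_*|$ in absolute value, so it is controlled by \eqref{e:rho}.

It remains to compare the first two terms with their population values. By Lemma~\ref{lem:cell}, $|g|\le2B$. Since $h,\theta\le\ell\le\sigma\le B$, we also have $|\zeta_i|\le CB+\theta|\eps_i|$. Consequently
\begin{equation}\label{e:fourth}
\zeta_i^4\le CB^2\zeta_i^2+\tfrac12\zeta_i^4+2\theta^4|\eps_i|^4 .
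\end{equation}
Thus $\E\zeta_i^4\le CB^2\sigma^2$, and \eqref{e:B} gives $\E(Df)^4\le CB^2\sigma^2$. Using $Df_*=Df+Dg$ and \eqref{e:varA}, we find
\[
\operatorname{Var}\hS(f_*,f)+\E\big[1_\Omega\big((\hA-A)(g,f)\big)^2\big]\le CB^2\sigma^2/n .
\]
Together with \eqref{e:second}, \eqref{e:rho} and \eqref{e:identity}, this gives
\begin{equation}\label{e:final}
\E\big[1_\Omega\,|\hK^\xi/\cK^\xi-1|\big]\le C\Big(\beta^2+\frac Rn+\frac B{\sigma\sqrt n}\Big).
\end{equation}
Insert the value of $B$ and add $\PP(\Omega^c)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
In (a), $N\le4\ell^{-2}\sqrt Q$ and $\log N\le C\sqrt Q$, so $R/M\le C/\sqrt Q$. The last term of \eqref{e:main} is at most $4\ell^{-2}\sqrt Qe^{-c\sqrt Q}$. This is $O(Q^{-1/2})$ when $\sqrt Q$ exceeds a large multiple of $\log(1/\ell)$. Part (b) follows from $R=N\le8\eta^{-3/2}\ell^{-3}$. In (c), $\log M=\log Q+d\log(1/\ell)$, so $Q/\log^2M\to\infty$. Hence $h/\ell\to0$ and $M/(R\log M)\to\infty$.
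\end{proof}

\subsection{The bias of transition matrices}

The same identity bounds the artificial dispersion of Ulam's method. Let $\cK_h$ be the effective diffusivity of the Markov chain on $h\Z^d$ that has time step $\delta$ and the periodic transition probabilities of $z_0\to z_1$.

\begin{proposition}\label{prop:ulam}
For every $U$, every $v\in\cV_U$ and every $\xi$,
\[
|\cK_h^\xi/\cK^\xi-1|\le4(h+\theta)^2/(\kappa\delta).
\]
\end{proposition}

\begin{proof}
The chain is irreducible, has uniform invariant law modulo $\Z^d$, and has zero mean drift. Hence $\delta\cK_h^\xi=S(u_h)$, where $u_h\in\xi\cdot z+H$ is harmonic for the chain, that is, $(S-A)(w,u_h)=0$ for $w\in H$. The form $A$ is antisymmetric on $H$, so \eqref{e:identity} holds with $S,A,u_h$ in place of $\hS,\hA,\hat u$. Its last term is now at most $2\beta^2\sigma^2$, by \eqref{e:resid}. Add \eqref{e:second}.
\end{proof}

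\subsection{Time-periodic flows}

Let $v(t,x)$ be smooth and $\delta$-periodic in $t$, with $v(t,\cdot)\in\cV_U$ for all $t$. Now $\chi$ is the space-time periodic, mean zero solution of $-(\partial_t+\cL)\chi=v\cdot\xi$, and $\cK^\xi$ is the time average of $\kappa\|\nabla u(t)\|^2$ \cite{MK99}.

\begin{theorem}\label{thm:periodic}
Suppose that all floats are released at one time $t_0$, drawn uniformly from $[0,\delta)$, and are observed at $t_0$ and $t_0+\delta$. If $h\le\ell\le1/2$, then \eqref{e:main} holds with $\Lambda=(U\delta)^2+\log(1/\ell)$ for $d=2$, and $\Lambda=(U\delta)^2+1/\ell$ for $d=3$. The risk includes the average over $t_0$.
\end{theorem}

\begin{proof}
Let $u_*=\xi\cdot x+\chi_*$ solve $(-\partial_t-v\cdot\nabla+\kappa\Delta)u_*=0$. Testing with $u-u_*$ over a period shows that it gives the same $\cK^\xi$. Thus
\[
\gamma^2:=1+(\ell/\sigma)^2\big(\|\nabla u(t_0)\|^2+\|\nabla u_*(t_0)\|^2\big)
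\]
has mean $3$. Condition on $t_0$ and use $u(t_0,\cdot)$ and $u_*(t_0,\cdot)$ in the preceding proofs. Equation \eqref{e:mart} and Lemmas~\ref{lem:res} and~\ref{lem:sample} are unchanged. Lemma~\ref{lem:bin} holds with $\gamma\beta$ in place of $\beta$.

Only Lemma~\ref{lem:cell} has to be replaced. Let $P$ be the transition operator over one period. Nash's estimate \cite{Nas58} gives $\|P\|_{L^p\to L^\infty}\le C\ell^{-d/p}$, uniformly over divergence-free drifts, since these do not enter the energy identity. The martingale property gives $\|\chi(t_0)-P\chi(t_0)\|_\infty\le U\delta$. For $d=3$ take $p=6$ and use Sobolev's inequality. For $d=2$ take $p=2+\log(1/\ell)$ and use $\|\chi\|_p\le C\sqrt p\,\|\nabla\chi\|$. In both cases $\|\chi(t_0)\|_\infty\le C\gamma\sqrt\Lambda\,\sigma/\ell$, and the same holds for $\chi_*$. Furthermore,
\[
|Du|\le U\delta+2\|\chi(t_0)\|_\infty+\sqrt{2\kappa}\,|W(t_0+\delta)-W(t_0)|.
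\]
Arguing as in \eqref{e:fourth}, we obtain \eqref{e:B} with $B=C\gamma\sqrt\Lambda\,\sigma/\ell$. If $\gamma\beta\le1$ we apply \eqref{e:final}. Otherwise we bound the truncated error by $\gamma^2\beta^2$. Averaging over $t_0$ completes the proof.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We return to steady flows and assume that
\begin{equation}\label{e:U}
U\ge\kappa/\ell,\qquad\text{that is,}\qquad\delta\ge\kappa/U^2.
\end{equation}
This says that advection at speed $U$ can compete with diffusion during one record. Estimators may be randomised and may depend on $\kappa$, $\delta$, $\theta$ and $U$. We take $\xi=\mathbf e_1$. For $\Gamma>1$, we say that an estimator is {\bf $\Gamma$-accurate} if
\[
\PP\big(\Gamma^{-1}\le\hK^\xi/\cK^\xi\le\Gamma\big)\ge2/3\qquad\text{for all }v\in\cV_U .
\]

\subsection{Exactly observed trajectories}

\begin{theorem}\label{thm:lower}
Assume \eqref{e:U}, and let the $M$ paths $\{x(t):0\le t\le\delta\}$ be observed without error.
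\begin{enumerate}
\item[(a)] Every estimator satisfies $\sup_{v\in\cV_U}\risk(\hK,v)\ge c\min\{1,(M\kappa\delta)^{-1/2}\}$.
\item[(b)] For every $\Gamma>1$ there is $c_\Gamma>0$ such that, if $\ell\le c_\Gamma$, a $\Gamma$-accurate estimator requires
\[
M\ge c_\Gamma\,\ell^{-2}\quad(d=2),\qquad M\ge\frac{c_\Gamma\,\ell^{-3}}{\log^2(1/\ell)}\quad(d=3).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Let $d=2$, $M\kappa\delta\ge C\log^2(1/\ell)$ and $\theta\le\ell(M\kappa\delta)^{-1/4}$. Part (a) and Corollary~\ref{cor:upper}(a) show that the minimax risk has exact order $(M\kappa\delta)^{-1/2}$. In this regime, the whole of the data between the two endpoints improves the minimax risk by at most a constant factor.
\end{remark}

For part (b) we fill the torus with small eddies of random strength. Their strengths are hidden by matching moments, a method that goes back to \cite{LNS99}. Constants in the next two lemmas, and in the proof of (b), may depend on $\Gamma$.

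\begin{lemma}\label{lem:eddies}
There are a smooth divergence-free field $V$, compactly supported in $(0,1)^d$ with $\|V\|_\infty\ge1$, and a number $p\in(0,1/20]$, with the following property. Divide $\T^d$ into cubes of side $s$, indexed by $j\in\{0,\dots,1/s-1\}^d$, and let
\[
v_a(x)=\frac\kappa s\sum_ja_jV(x/s-j).
\]
If $|a_j|\ge1$ for all $j$, then $\cK^\xi\ge4\Gamma^2\kappa$. If at most a fraction $20p$ of the $a_j$ are nonzero, then $\cK^\xi\le2\kappa$.
\end{lemma}

\begin{proof}
We first find $V$ and $\varphi_0\in C_c^\infty((0,1)^d)$ such that
\[
\|\varphi_0V-\mathbf e_1\|\le\frac1{4\Gamma},\qquad\|\nabla\varphi_0\|\le\frac1{4\Gamma}.
\]
Let $\varrho$ be a cutoff function that equals one on most of the cube. Put $\Psi=\lambda^{-1}\varrho\sin\lambda x_2$ and
\[
V=(\partial_2\Psi)\,\mathbf e_1-(\partial_1\Psi)\,\mathbf e_2,\qquad\varphi_0=\frac{\varrho\cos\lambda x_2}{\alpha+\cos^2\lambda x_2}.
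\]
The first inequality holds if we choose $\varrho$, then $\alpha>0$ small, and then $\lambda\in2\pi\mathbb N$ large. The second follows on multiplying $V$ by a large constant and dividing $\varphi_0$ by it.

Suppose that all $|a_j|\ge1$. Test $\cL u=0$ with $\varphi=s\sum_ja_j^{-1}\varphi_0(x/s-j)$. This gives
\[
1=\int\partial_1u=\int\big(\mathbf e_1-\varphi v_a/\kappa+\nabla\varphi\big)\cdot\nabla u\le\frac{\|\nabla u\|}{2\Gamma},
\]
which is the first claim.

For the second, modify the function $\xi\cdot x$ inside each cube with $a_j\ne0$, so that it becomes constant near the support of the eddy. The resulting function $w$ satisfies $v_a\cdot\nabla w=0$ and $\|\nabla w\|^2\le1+Cp$, and $u-w$ is periodic. Testing $\cL u=0$ with $u-w$ gives $\int\nabla u\cdot\nabla(u-w)=0$. Hence $\|\nabla u\|^2\le\|\nabla w\|^2\le2$ for small $p$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $k\ge1$ and $a_*=2k/p$. There are probability measures $\mu_0,\mu_1$ on $[-a_*,a_*]$, with the same first $k$ moments, such that $\mu_0\{0\}\ge1-p$ and $\mu_1\{|a|\ge1\}=1$.
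\end{lemma}

\begin{proof}
Let $q$ be a polynomial of degree at most $k$, and let $m$ be the maximum of $|q|$ on $[-a_*,a_*]$. Bernstein's inequality gives $|q'|\le km/\sqrt{a_*^2-1}\le pm$ on $[-1,1]$. Therefore
\[
|q(0)|\le m\le(1-p)^{-1}\max_{1\le|a|\le a_*}|q(a)|.
\]
By the Hahn--Banach and Riesz theorems, $q(0)=\int q\,d\nu$ for all such $q$, where $\nu=\nu_+-\nu_-$ is a signed measure on $\{1\le|a|\le a_*\}$ of total variation at most $(1-p)^{-1}$. The measures $\delta_{\{0\}}+\nu_-$ and $\nu_+$ have equal mass. Normalising them gives $\mu_0$ and $\mu_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Girsanov's theorem and stationarity, the relative entropy between the laws of the data for two flows $v,v'$ is
\begin{equation}\label{e:KL}
M\delta\|v-v'\|^2/(4\kappa).
\end{equation}

(a) The shear flow $a\kappa\sin(2\pi x_2)\,\mathbf e_1$ has $\cK^\xi=\kappa(1+a^2/(8\pi^2))$. Take $a=1$ and $a=1+t$, where $t=\min\{1,(M\kappa\delta)^{-1/2}\}$. Both flows lie in $\cV_U$, and their diffusivities differ by a relative amount at least $ct$. The entropy \eqref{e:KL} is at most $1/8$, so the total variation distance is at most $1/4$, by Pinsker's inequality. For one of the two flows, the relative error must therefore exceed a constant multiple of $t$ with probability at least $3/8$.

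(b) For $d=2$, take $s=1$ in Lemma~\ref{lem:eddies} and compare $a=0$ with $a=1$. Both flows lie in $\cV_U$ for small $\ell$. A $\Gamma$-accurate estimator forces a total variation distance of at least $1/3$, so \eqref{e:KL} gives $M\ell^2\ge c_\Gamma$.

Let $d=3$ and $k=\lceil4\log(1/\ell)\rceil$. For small $\ell$, choose $s$ with $1/s$ an integer and
\[
6a_*\|V\|_\infty\ell\le s\le12a_*\|V\|_\infty\ell .
\]
Then $v_a\in\cV_U$ whenever all $|a_j|\le a_*$. Let $\PP_i$ be the law of the data when the $a_j$ are drawn independently from $\mu_i$. We claim that
\begin{equation}\label{e:TV}
Ms^3\le k\quad\Longrightarrow\quad\|\PP_0-\PP_1\|_{TV}\le2\ell .
\end{equation}

Change the law of one amplitude at a time. Fix a cube $j$ and all the other amplitudes, and let $\mathbb Q$ be the law of the data when $a_j=0$. The likelihood ratio for $a_j=a$ is $\exp(aZ-a^2I/2)$. If the $M$ paths are revealed one after another, then $Z$ is the final value of a continuous $\mathbb Q$-martingale, and $I$ is its final quadratic variation. Moreover,
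\[
I\le\iota\sum_{m=1}^MO_m,\qquad\iota=\frac{\|V\|_\infty^2\ell^2}{2s^2}\le\frac1{72a_*^2},
\]
where $O_m$ is the fraction of time that float $m$ spends in the cube. For any amplitudes, the $O_m$ are independent, lie in $[0,1]$ and have mean $s^3$. With $I_0=3k\iota$, Chernoff's bound gives
\[
\PP(I>I_0)\le e^{(e-1)Ms^3-3k}\le e^{-k}.
\]

The difference of the two mixed likelihood ratios is $F(Z,I)$, where
\[
F(z,t)=\int e^{az-a^2t/2}\,d(\mu_1-\mu_0)(a).
\]
By the Dambis--Dubins--Schwarz theorem, $Z=b(I)$ for a Brownian motion $b$, in a filtration for which $I$ is a stopping time. Since $F(b(t),t)$ is a martingale, optional stopping at $\min\{I,I_0\}$ yields
\begin{align*}
\E_{\mathbb Q}\big[F(Z,I)^2;\,I\le I_0\big]&\le\E\,F(b(I_0),I_0)^2
=\sum_{m>k}\frac{I_0^m}{m!}\Big(\int a^m\,d(\mu_1-\mu_0)\Big)^2\\
&\le4\sum_{m>k}\Big(\frac{eI_0a_*^2}m\Big)^m\le e^{-2k}.
\end{align*}
The last step uses $I_0a_*^2\le k/24\le ke^{-3}$. Changing one amplitude therefore moves the law of the data by at most $2e^{-k}$ in total variation. There are at most $\ell^{-3}$ cubes, and \eqref{e:TV} follows.

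Now let $\hK$ be $\Gamma$-accurate, and consider the event $\{\hK^\xi\le2\Gamma\kappa\}$. Under $\PP_1$ it has probability at most $1/3$, by Lemma~\ref{lem:eddies}. Under $\PP_0$, Markov's inequality gives $\cK^\xi\le2\kappa$ with probability at least $19/20$, so the event has probability at least $19/30$. For small $\ell$, \eqref{e:TV} then forces $M>ks^{-3}\ge c\,\ell^{-3}k^{-2}$.
\end{proof}

\subsection{The role of the observation error}

We now give the observer the exact displacements and corrupt only the starting point. The value $\theta=\infty$ means that the starting point is not observed.

\begin{theorem}\label{thm:noise}
Assume \eqref{e:U} and let $\theta\in(0,\infty]$. Suppose that each float reports $\{x(t)-x(0):0\le t\le\delta\}$ and $x(0)+\theta\eps\bmod\Z^d$. For every $\Gamma>1$ there is $c_\Gamma>0$ such that, if $\ell\le c_\Gamma$, a $\Gamma$-accurate estimator requires
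\[
M\ge c_\Gamma\exp\big(c_\Gamma\min\{\theta/\ell,\ \ell^{-2}\}\big).
\]
\end{theorem}

\begin{remark}
The mean of independent, identically distributed Gaussian errors is independent of their deviations from that mean. A record of $J$ positions in $[0,\delta]$, each with error $\theta$, can thus be simulated from the data of the theorem with error $\theta/\sqrt J$. Taking $J=2$, we see that no polynomial number of floats suffices when $\theta\gg\ell\log(1/\ell)$. The noise condition in Corollary~\ref{cor:upper}(c) is therefore optimal up to one logarithm.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
We may assume $\theta\ge\ell$, since otherwise the bound is less than one for small $c_\Gamma$. Fix a smooth nonzero function $0\le\varrho\le1$ supported in $(1/4,3/4)$. Let $q$ be an integer, and let $s\ge\ell$ be such that $1/(2qs)$ is an integer. Consider the shear flows
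\[
v(x)=U\sum_{j\in\Z}\tau_j\,\varrho(x_2/s-j)\,\mathbf e_1 .
\]
In the first flow the signs $\tau_j=\pm1$ alternate. In the second they alternate in blocks of length $q$.

For a shear flow, $\cK^\xi=\kappa+\operatorname{Var}(\Psi)/\kappa$, where $\Psi$ is a primitive of the profile. Since $Us\ge\kappa$, the first flow has $\cK^\xi\le CU^2s^2/\kappa$. The second has $\cK^\xi\ge cq^2U^2s^2/\kappa$. Fix $q=q(\Gamma)$ so that the ratio exceeds $\Gamma^2$.

Let a float start in the strip $js\le x_2<(j+1)s$. Its cross-stream displacement is Brownian, and stays below $s/4$ except with probability $2e^{-s^2/(64\ell^2)}$. Outside this exceptional event, its displacement path is the one it would have if only the $j$th jet were present. This idealised path is a function of $\tau_j$, of the starting position within the strip, and of $W$. These three are independent, and $\tau_j$ is a fair sign for both flows. The idealised path therefore has the same law in both cases.

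Condition on $W$ and on $x_2(0)\bmod2qs$, which determine the idealised path. The reported starting point then has the density
\[
y\mapsto\sum_{m\in\Z}\exp\Big(-\frac{\pi^2m^2\theta^2}{2q^2s^2}\Big)\exp\Big(\frac{\pi i\,m\,(y_2-x_2(0))}{qs}\Big)
\]
on $\T^d$. Its total variation distance from the uniform law is at most $Ce^{-\theta^2/(qs)^2}$. The distance between the laws of the data for the two flows is thus at most
\[
CM\big(e^{-s^2/(64\ell^2)}+e^{-\theta^2/(qs)^2}\big).
\]
For a $\Gamma$-accurate estimator it must be at least $1/3$. To conclude, choose an admissible $s\in[s_0,2s_0]$, where $s_0=\min\{\sqrt{\theta\ell},1/(4q)\}$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The eddy diffusivity of a steady periodic flow can be estimated from records that are all much shorter than the diffusive time. Up to logarithms, and under \eqref{e:U}, the worst flow requires one float in each cube of side $\sqrt{\kappa\delta}$, located to within that distance. The same number is enough for every flow. The streamline topology, which governs the sampling rate for the quadratic variation, does not enter this design rule.

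The analysis assumes a known period, a positive small-scale diffusivity, and independent, uniform releases. Unknown release densities and flows that are random in time are not covered. The exact powers of the logarithms in the number of floats remain open, as does the optimal dependence on the accuracy in three dimensions. The estimator has not been tested numerically.

\begin{thebibliography}{JSSTZ24}

\bibitem[AD21]{AD21} D.~Albritton and H.~Dong. Regularity properties of passive scalars with rough divergence-free drifts. arXiv:2107.12511, 2021.

\bibitem[CP09]{CP09} C.J. Cotter and G.A. Pavliotis. Estimating eddy diffusivities from noisy Lagrangian observations. arXiv:0904.4817, 2009.

\bibitem[CVE06]{CVE06} D.T. Crommelin and E.~Vanden-Eijnden. Reconstruction of diffusions using spectral data from timeseries. {\em Commun. Math. Sci.}, 4:651--668, 2006.

\bibitem[CW24]{CW24} X.~Cheng and J.~Weare. The surprising efficiency of temporal difference learning for rare event prediction. {\em NeurIPS}, 2024. arXiv:2405.17638.

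\bibitem[Fan02]{Fan02} A.~Fannjiang. Time scales in homogenization of periodic flows with vanishing molecular diffusion. {\em J. Differential Equations}, 179:433--455, 2002.

\bibitem[FP94]{FP94} A.~Fannjiang and G.~Papanicolaou. Convection enhanced diffusion for periodic flows. {\em SIAM J. Appl. Math.}, 54:333--408, 1994.

\bibitem[GT01]{GT01} D.~Gilbarg and N.S. Trudinger. {\em Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem[GZ21]{GZ21} G.~Garegnani and A.~Zanoni. Robust estimation of effective diffusions from multiscale data. arXiv:2109.03132, 2021.

\bibitem[JSSTZ24]{JSSTZ24} A.~Jambulapati, S.~Sachdeva, A.~Sidford, K.~Tian and Y.~Zhao. Eulerian graph sparsification by effective resistance decomposition. arXiv:2408.10172, 2024.

\bibitem[KPK13]{KPK13} S.~Krumscheid, G.A. Pavliotis and S.~Kalliadasis. Semiparametric drift and diffusion estimation for multiscale diffusions. {\em Multiscale Model. Simul.}, 11:442--473, 2013.

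\bibitem[LNS99]{LNS99} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. {\em Probab. Theory Related Fields}, 113:221--253, 1999.

\bibitem[LSTW26]{LSTW26} F.~Lindner, A.~Schmei{\ss}er, F.~Trolldenier and R.~Wegener. Data-driven subsampling rates for diffusion parameter estimation of SDEs. arXiv:2606.13615, 2026.

\bibitem[MK99]{MK99} A.J. Majda and P.R. Kramer. Simplified models for turbulent diffusion: theory, numerical modelling and physical phenomena. {\em Physics Reports}, 314:237--574, 1999.

\bibitem[MP18]{MP18} T.~Manikas and A.~Papavasiliou. Diffusion parameter estimation for the homogenized equation. arXiv:1807.00915, 2018.

\bibitem[MvS18]{MvS18} R.~McAdam and E.~van Sebille. Surface connectivity and interocean exchanges from drifter-based transition matrices. {\em J. Geophys. Res. Oceans}, 123, 2018. doi:10.1002/2017JC013363.

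\bibitem[Nas58]{Nas58} J.~Nash. Continuity of solutions of parabolic and elliptic equations. {\em Amer. J. Math.}, 80:931--954, 1958.

\bibitem[PS07]{PS07} G.A. Pavliotis and A.M. Stuart. Parameter estimation for multiscale diffusions. {\em J. Stat. Phys.}, 127:741--781, 2007.

\bibitem[PS08]{PS08} G.A. Pavliotis and A.M. Stuart. {\em Multiscale Methods: Averaging and Homogenization}. Springer, 2008.

\bibitem[SNS10]{SNS10} M.~Sarich, F.~No\'e and C.~Sch\"utte. On the approximation quality of Markov state models. {\em Multiscale Model. Simul.}, 8:1154--1177, 2010.

\bibitem[SS11]{SS11} D.A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. {\em SIAM J. Comput.}, 40:1913--1926, 2011.

\bibitem[SSSZ12]{SSSZ12} G.~Seregin, L.~Silvestre, V.~\v{S}ver\'ak and A.~Zlato\v{s}. On divergence-free drifts. {\em J. Differential Equations}, 252:505--540, 2012.

\bibitem[Tro12]{Tro12} J.A. Tropp. User-friendly tail bounds for sums of random matrices. {\em Found. Comput. Math.}, 12:389--434, 2012.

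\bibitem[YMV19]{YMV19} Y.K. Ying, J.R. Maddison and J.~Vanneste. Bayesian inference of ocean diffusivity from Lagrangian trajectory data. {\em Ocean Modelling}, 140, 2019. arXiv:1812.04264.

\end{thebibliography}

\appendix

\section{Estimates on the cell problem}
\label{app:cell}

We prove Lemma~\ref{lem:cell}. The argument combines the maximum principle with estimates on slices. This device is classical; for its use with divergence-free drifts see \cite{SSSZ12,AD21}. Put $r=(1+U/\kappa)^{-1}$ and $\mathcal E=\|\nabla u\|^2=\sigma^2/\ell^2\ge1$. We use three facts.

\medskip\noindent{\bf (i) Gradient bound.} For smooth $F$, rescaling the interior $W^{2,p}$ estimate \cite[Theorem 9.11]{GT01} with $p>d$ gives
\[
|\nabla F(x)|\le C\Big(r^{-1}\operatorname*{osc}_{B_r(x)}F+r\sup_{B_r(x)}|\cL F|/\kappa\Big).
\]

\medskip\noindent{\bf (ii) Crossing.} Suppose that $\cL F\ge0$ in $\R^d$. Consider the component containing $z$ of the set $\{F>F(z)-1\}\cap(z+(-1,1)^d)$. By the maximum principle, its closure meets the boundary of the cube. Its projection on some coordinate axis therefore contains an open interval of length one.

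\medskip\noindent{\bf (iii) Energy.} Let $\psi:\T^d\to[0,1]$ have Lipschitz constant at most $C/r$ and vanish on a set of measure at least $1/2$. Suppose that $\psi$ takes the value one on almost every slice perpendicular to some coordinate axis. Then $\|\nabla\psi\|^2\ge c/\Lambda$.

Indeed, on a set of slices of measure at least $1/3$, the function $\psi$ vanishes on a quarter of the slice or more. For $d=2$, such a slice has Dirichlet energy at least one. For $d=3$, we have $\psi\ge1/2$ on a disc of radius $cr$ in the slice. The two-dimensional inequality $\|\psi\|_p\le C\sqrt p\,\|\nabla\psi\|_2$ holds on the slice, and $p=2+\log(1/r)$ shows that its energy is at least $c/\Lambda$. Integrating over the slices proves (iii).

\medskip\noindent{\bf The bound on $\chi$.} Let $\tilde\chi$ be $\chi$ minus a median, and let $b=\|\tilde\chi\|_\infty$. After changing the sign of $\xi$ if necessary, $b=\tilde\chi(z)$ for some $z$. By (i),
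\begin{equation}\label{e:grad}
\|\nabla u\|_\infty\le C(1+b)/r.
\end{equation}
Suppose that $b\ge6$, and apply (ii) to $F=u$. On the resulting component, $\tilde\chi\ge b-1-\sqrt d\ge b/2$. Hence (iii) applies to $\psi=\min\{1,2\tilde\chi_+/b\}$, and gives $c/\Lambda\le4\mathcal E/b^2$. In all cases, then,
\[
\|\chi\|_\infty^2\le4b^2\le C\Lambda\mathcal E .
\]
The same bound holds for $\chi_*$.

\medskip\noindent{\bf The fourth moment.} Let $q=2\kappa|\nabla u|^2$, and let $G\ge0$ be the periodic solution of $(\kappa-\cL)G=q$. Then $\int G=2\mathcal E$. We show that $m:=\max G$ is at most $C\Lambda\mathcal E$. We may assume that $m\ge16\mathcal E$ and $m\ge2+2(2b+2)^2$.

Let $G(z)=m$. The function $F=G+(u-u(z))^2$ satisfies $\cL F=\kappa G\ge0$. On the component given by (ii),
\[
G\ge m-1-(2b+2)^2\ge m/2 .
\]
Put $\psi=\min\{1,(4G/m-1)_+\}$. By Markov's inequality, it vanishes on at least half of the torus. By (i) and \eqref{e:grad}, $\|\nabla G\|_\infty\le Cm/r$. Thus (iii) applies to $\psi$. On the other hand, test the equation for $G$ with $\psi$. The advection term vanishes, because $\psi$ is a function of $G$, and we obtain
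\[
\tfrac14\kappa m\|\nabla\psi\|^2\le\int q=2\kappa\mathcal E .
\]
Hence $m\le C\Lambda\mathcal E$.

Since $\kappa\delta\le1$, we have $\E_x\int_0^\delta q(x(t))\,dt\le e\,G(x)\le e\,m$ for every starting point $x$. The Burkholder--Davis--Gundy inequality and the Markov property now give
\[
\E(Du)^4\le C\,\E\Big(\int_0^\delta q(x(t))\,dt\Big)^2\le Cm\,\E\int_0^\delta q(x(t))\,dt\le C\Lambda\mathcal E\sigma^2 .
\]
This completes the proof. \qed

\section{The resistance estimate}
\label{app:res}

We prove Lemma~\ref{lem:res}. Norms of periodic lattice functions are taken with respect to the uniform probability on the $N$ bins. We first show that, if $w\ge0$ is periodic and supported on a fraction at most $a\le1/2$ of the bins, then
\begin{equation}\label{e:FK}
S(w)\ge c\min\{1,\ell^2a^{-2/d}\}\,\|w\|^2.
\end{equation}

Normalise $\|w\|=1$ and put $F(x)=\E\,w(h\lfloor(x+\theta\eps)/h\rfloor)$. Then $\|F\|\le1$ and $\|F\|_1=\|w\|_1\le\sqrt a$. With $F_t=e^{t\cL}F$,
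\[
S(w)=1-\langle F,F_\delta\rangle\ge\tfrac12\big(1-\|F_\delta\|^2\big)\ge\kappa\int_0^\delta\|\nabla F_t\|^2\,dt .
\]
The last step is the energy identity, in which $v$ does not appear. For a time-dependent flow, the same holds with $F_t$ the solution of the backward equation.

If $\|F_\delta\|^2\le3/4$, then $S(w)\ge1/8$. Otherwise $F_t$ has variance at least $3/4-a\ge1/4$ for all $t\le\delta$. Nash's inequality on the torus,
\[
\Big\|F_t-\int F_t\Big\|^{2+4/d}\le C\|\nabla F_t\|^2\,\|F_t\|_1^{4/d},
\]
then gives $\|\nabla F_t\|^2\ge ca^{-2/d}$. This proves \eqref{e:FK}.

We finish with a standard truncation argument. Let $w$ be periodic with median zero. For $k\ge1$, let $t_k$ be the least $t\ge0$ such that $w>t$ on a fraction at most $2^{-k}$ of the bins. Then $t_1=0$, and $t_k=\max w$ once $2^k>N$. Put
\[
w_k=\min\{(w-t_k)_+,\ t_{k+1}-t_k\}.
\]
This function is supported on a fraction at most $2^{-k}$ of the bins, and $\|w_k\|^2\ge2^{-k-1}(t_{k+1}-t_k)^2$. Also $\sum_k(Dw_k)^2\le(Dw)^2$, so $\sum_kS(w_k)\le S(w)$. By \eqref{e:FK} and the Cauchy--Schwarz inequality,
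\[
(\max w)^2\le C\,S(w)\sum_{2^k\le N}2^k\big(1+\ell^{-2}2^{-2k/d}\big).
\]
For $d=2$ the sum is at most $C(N+\ell^{-2}\log N)$. For $d=3$ it is at most $C(N+\ell^{-2}h^{-1})\le CN$. The same argument applies to $-w$, so $(\operatorname{osc}w)^2\le CR\,S(w)$. Neither side changes when a constant is added to $w$, and $\|w\|_\infty\le\operatorname{osc}w$ for $w\in H$. The lemma follows. \qed

\end{document}
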